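# The Deficit of 2D-Shapley: Sharp Bounds on Negative Payments When No Data Are Harmful

Claude

*Autonomous unpublished manuscript*

## Abstract

2D-Shapley divides the performance of a model among the blocks of a data matrix. Unlike the classical Shapley value, it can be negative even when adding data never lowers performance. We ask how large the total of these charges, which we call the *deficit*, can be. For an $n\times m$ array of blocks with $2\le m\le n$ and total utility one, the largest deficit of a monotone utility has order $\min\{m,\sqrt{m\ln(en/m)}\}$. We find its exact asymptotics whenever $m\to\infty$ and $n/m\to\infty$. In particular, it is $(1+o(1))\,\pi\sqrt{(m/2)\ln(n/m)}$ when $n$ is subexponential in $m$. For utilities that are also submodular in the blocks, the largest deficit is exactly $\frac12+\dots+\frac1m$. In both classes, no linear and efficient rule that pays nothing to irrelevant rows and columns has a smaller worst-case deficit.

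## 1 Introduction

Data values serve both as prices and as diagnostics, and their sign matters in either role. A negative price asks a contributor to pay, and a negative diagnostic marks data as harmful. When whole samples or whole features are valued, the Shapley value supports this reading: if more data never hurt, then no value is negative.

Liu et al. (2023) introduced 2D-Shapley for *fragmented* sources, each of which holds some features of some samples. Their value does not inherit this guarantee.

**Example 1.** As in the motivating scenario of Liu et al., two regions each have a bank and a retailer. Suppose that a target accuracy is reached exactly when the training data include the bank of Region 1 or the retailer of Region 2. For a reward of one, 2D-Shapley pays $3/4$ to each of these institutions and charges $1/4$ to each of the other two, although those two do no harm. *How large can the charges become in a larger market?*

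**Example 2.** An analyst values every cell of a table and treats negative cells as suspected errors. *How much negative value can appear when no sample and no feature ever lowers performance?*

**Example 3.** A platform cannot collect money from its contributors, so it covers all negative values from its own budget. *Would a different valuation rule need a smaller subsidy?*

All three questions concern the total negative value assigned under a monotone utility.

**Technical Challenges.** The two-dimensional marginal contribution is a second difference, whose sign monotonicity does not control. A sharp bound must therefore capture cancellation across coalitions. A standard entropy argument captures part of it and gives $O(\sqrt{m\ln n})$. That argument uses monotonicity in the samples only, and under this hypothesis it cannot be improved. To reach the correct answer, in which $n/m$ replaces $n$, we need an argument that alternates between samples and features.

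**Contributions.** To our knowledge, the size of these charges has not been studied before.

- We determine the largest deficit of a monotone utility up to absolute constants for all $n$ and $m$. For square arrays it is $\Theta(\sqrt n)$, with no logarithm.
- We find its exact asymptotics for all large, elongated arrays.
- We compute the largest deficit of a monotone submodular utility exactly.
- We show that 2D-Shapley minimizes the worst-case deficit among all rules satisfying three basic axioms. Hence our lower bounds apply to every such rule.

## 2 Background and Related Work

The Shapley value (Shapley, 1953) pays each player its expected marginal contribution when the players arrive in random order. Ghorbani and Zou (2019) and Jia et al. (2019) applied it to training data.

For fragmented data, let $N=\{1,\dots,n\}$ index groups of samples (rows) and $M=\{1,\dots,m\}$ index groups of features (columns). A utility $h(S,F)$ scores the model trained on the blocks in $S\times F$. Let $G$ be the space of utilities that vanish whenever $S$ or $F$ is empty. The marginal contribution of block $(i,j)$ is
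$$M_h^{i,j}(S,F)=h(S\cup i,F\cup j)-h(S\cup i,F)-h(S,F\cup j)+h(S,F).$$

Give the rows and columns independent arrival times $s_i$ and $t_j$, uniform on $(0,1)$. Let $P_i$ be the set of rows arriving before $i$, and $Q_j$ the set of columns arriving before $j$. The 2D-Shapley value is
$$\psi_{ij}(h)=\mathbb E X_{ij},\qquad X_{ij}=M_h^{i,j}(P_i,Q_j).$$
Liu et al. (2023) characterize it by linearity, dummy, symmetry and efficiency axioms. They also show that its row and column sums are the classical Shapley values of the rows and columns. Sun et al. (2024) later proposed an out-of-bag alternative for valuing cells.

Second differences also underlie the Shapley interaction index (Grabisch and Roubens, 1999). Nested Shapley values on a single player set appear in Hausken and Mohr (2001) and Baniecki et al. (2026). The closest extremal result that we know is due to Grabisch and Miranda (2015), who found the exact range of a *single* interaction index over normalized monotone games. For a pair of players this range is $[-1,1]$. An entrywise bound of this kind gives only $O(nm)$ for the total studied here.

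Our proofs draw on several known ideas. The integral formula (2) below is a form of Owen's (1972) formula. The baseline in Section 3.2 adapts the entropy proof by Impagliazzo, Moore and Russell (2014) of the level-one inequality (Talagrand, 1996). Random restrictions are a standard tool for Boolean functions (O'Donnell, 2014). Splitting off a bounded part and iterating on a smaller remainder is in the spirit of Bourgain and Brezis (2003). The set families in the lower bound come from the random coding argument of rate-distortion theory (Shannon, 1959).

## 3 How Much Can Harmless Blocks Be Charged?

We first define the deficit and give the bound that standard tools provide. We then state the sharp results. Proofs are in the appendices.

### 3.1 Problem Formulation

**Definition 3.1.** A utility $h\in G$ is *normalized* if $h(N,M)=1$, and *monotone* if it is nondecreasing in both $S$ and $F$. Its *deficit* is
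$$D(h)=\sum_{i,j}\max\{-\psi_{ij}(h),0\}.$$
Let $D_{n,m}$ be the largest deficit of a normalized monotone utility.

For normalized $h$, efficiency gives
$$\sum_{i,j}\max\{\psi_{ij},0\}=1+D(h),\qquad \sum_{i,j}|\psi_{ij}|=1+2D(h).\tag{1}$$
Transposition shows that $D_{n,m}=D_{m,n}$. Adding a row or column that $h$ ignores leaves the deficit unchanged, so $D_{n,m}$ is nondecreasing in each index.

### 3.2 A Baseline: The Entropy Bound

Let $\eta$ be the binary entropy in nats. For $q\in(0,1)$ and $\alpha,\beta\in[0,1]$, put
$$J_q(\alpha,\beta)=\eta(q\alpha+(1-q)\beta)-q\eta(\alpha)-(1-q)\eta(\beta).$$
This is the mutual information between a Bernoulli($q$) bit and a signal that fires with probability $\alpha$ when the bit is one, and with probability $\beta$ otherwise. Define
$$\gamma_q(c)=\max\{\alpha-\beta: J_q(\alpha,\beta)\le c\},\qquad \Phi(c)=\int_0^1\gamma_q(c)\,dq .$$
By Lemma A.2, $\Phi(c)\sim\pi\sqrt{c/2}$ as $c\to0$, and $\Phi(c)=1$ for $c\ge\ln2$.

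**Proposition 3.2.** *If $h\in G$ is normalized, takes values in $[0,1]$ and is nondecreasing in $S$, then*
$$1+D(h)\le m\,\Phi\!\left(\frac{\ln(n+1)}m\right)\le \pi\sqrt{\frac m2\ln(n+1)} .$$

The idea is that the identity of the row receiving the credit carries at most $\ln(n+1)$ nats about which columns are present. Under the stated hypotheses, the first bound is asymptotically attained as $n,m\to\infty$ (Remark C.3).

### 3.3 Our Results

#### 3.3.1 Monotone Utilities

**Theorem 3.3 (Worst-Case Deficit).**

*(i) There are absolute constants $c_1,c_2>0$ such that, for all $2\le m\le n$,*
$$c_1\min\{m,\sqrt{m\ln(en/m)}\}\le D_{n,m}\le c_2\min\{m,\sqrt{m\ln(en/m)}\}.$$

*(ii) If $m\to\infty$ and $n/m\to\infty$, at any relative rates, then*
$$D_{n,m}=(1+o(1))\;m\,\Phi\!\left(\frac{\ln(n/m)}m\right).$$
*In particular, if also $\ln n=o(m)$, then*
$$D_{n,m}=(1+o(1))\;\pi\sqrt{\frac m2\ln\frac nm}.$$

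Thus the charges can exceed the entire value of the model by an unbounded factor.

For the upper bound, we reveal the arrival times of a random set of columns and single out the rows whose sign patterns correlate unusually well with these times. The other rows are bounded directly. The unusual rows form a smaller problem of the same kind, in which rows and columns may exchange roles.

For the lower bound, many groups of rows compete to reach a target, and each group favors its own set of columns. Our groups need somewhat more than $m$ rows each for the available columns to decide the winner. This leaves room for about $n/m$ groups.

#### 3.3.2 Submodular Utilities

Call $h$ *block-submodular* if $h(S,F)=u(S\times F)$ for a nondecreasing submodular function $u$ on subsets of $N\times M$ with $u(\emptyset)=0$. This class includes coverage utilities, in which each block resolves some set of test cases. Write $H_m=\sum_{f=1}^m1/f$.

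**Theorem 3.4.** *For $m\le n$, the largest deficit of a normalized block-submodular utility is exactly $H_m-1$.*

Diminishing returns therefore remove the dependence on the longer side, but the deficit remains unbounded.

#### 3.3.3 Axioms That Force the Deficit

Consider any rule $\varphi:G\to\mathbb R^{n\times m}$, and define its deficit $D_\varphi(h)$ as in Definition 3.1.

**Axiom 1 (Linearity).** The map $\varphi$ is linear.

**Axiom 2 (Efficiency).** $\sum_{i,j}\varphi_{ij}(h)=h(N,M)$.

**Axiom 3 (Irrelevance).** If $h$ does not depend on row $i$, or does not depend on column $j$, then $\varphi_{ij}(h)=0$.

Axiom 3 is a special case of the 2D-dummy axiom of Liu et al. No symmetry is required.

**Theorem 3.5.** *Let $\varphi$ satisfy Axioms 1–3. For every $h\in G$, some relabeling $h'$ of its rows and columns has $D_\varphi(h')\ge D(h)$. Hence 2D-Shapley minimizes the worst-case deficit among these rules on every class of utilities closed under relabeling.*

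If any one axiom is dropped, a rule that is nonnegative on monotone utilities exists:

- Without linearity, multiply the Shapley values of row $i$ and column $j$ and divide by $h(N,M)$, paying zero if $h(N,M)=0$.
- Without efficiency, use $h(\{i\},\{j\})$.
- Without irrelevance, divide $h(N,M)$ equally.

## 4 Worked Examples

Two extensions of Example 1 can be computed by hand. They show that large deficits already occur for simple utilities.

### 4.1 Interchangeable Sources

Let $m\le n$, and suppose that any one of the diagonal blocks $(j,j)$ suffices for the task. Then $h(S,F)=\mathbf 1[S\cap F\ne\emptyset]$, which is a coverage utility. We have $X_{jj}=\mathbf 1[P_j\cap Q_j=\emptyset]$, so
$$\psi_{jj}=\int_0^1\!\!\int_0^1(1-pq)^{m-1}\,dp\,dq=\frac{H_m}{m}.$$
Rows beyond the first $m$ receive zero. By symmetry and efficiency, the remaining $m(m-1)$ blocks share the amount $1-H_m$ equally. Thus $D(h)=H_m-1$. With $14$ columns, as in the Census data used by Liu et al., the charges total about $2.25$ times the value of the model.

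### 4.2 Two Rival Models

Let $n=m=2w$. Split the rows into halves $A_1,A_2$ and the columns into halves $B_1,B_2$. Let $h(S,F)=1$ if $|S\cap A_k|+|F\cap B_k|>w$ for some $k\in\{1,2\}$, and let $h(S,F)=0$ otherwise.

For $i\in A_1$ and $j\in B_2$, the marginal contribution is $-1$ if both sums equal $w$, and zero otherwise. The same holds on $A_2\times B_1$. On the other two quadrants, $\psi$ is constant by symmetry and positive by efficiency.

Let $p_s(a)=\binom sa\binom{m-s}{w-a}/\binom mw$ be the probability that exactly $a$ of the first $s$ rows lie in $A_1$. For these rows, both sums equal $w$ exactly when $s$ columns have yet to arrive and $a$ of them lie in $B_1$. The next row must then lie in $A_1$ and the next column in $B_2$. Hence
$$D(h)=2\sum_{s=1}^{m-1}\sum_a p_s(a)^2\,\frac{w-a}{m-s}\cdot\frac{s-a}{s}.$$
By Stirling's formula, the inner sum is asymptotic to $\frac14(\pi m\,q(1-q))^{-1/2}$ when $s/m\to q\in(0,1)$. It is always at most $\max_ap_s(a)=O(\sqrt{m/(s(m-s))})$. Dominated convergence gives $D(h)\sim\frac12\sqrt{\pi m}$. By Theorem 3.3, two rival models come within a constant factor of the worst case for square arrays.

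## 5 Conclusion

A negative 2D-Shapley value need not indicate harmful data. We have determined how much negative value monotone and block-submodular utilities can produce, and shown that three basic axioms make this amount unavoidable. These are worst-case results, and particular learners may have much smaller deficits.

Two questions remain. One is the leading constant when $n/m$ stays bounded. The other is the order of the deficit when $h$ is monotone and submodular in $S$ and in $F$ separately.

---

# Supplementary Materials

Throughout, $C$ denotes an absolute constant that may change from line to line. For $q\in(0,1)$, write
$$v=v(q)=q(1-q),\qquad F_q=\{j:t_j\le q\},\qquad \xi_j(q)=\mathbf 1[t_j\le q]-q.$$
We often use $\int_0^1v^{-1/2}dq=\pi$, $\mathbb E\xi_j^2=v$ and $\mathbb E|\xi_j|=2v$.

## A Proof of Proposition 3.2

For a fixed set $F$ of columns, let $g_i(F)=\mathbb E[h(P_i\cup i,F)-h(P_i,F)]$. If $h$ takes values in $[0,1]$ and is nondecreasing in $S$, then $g_i(F)\ge0$ and $\sum_ig_i(F)=h(N,F)\le1$.

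**Lemma A.1.** *We have*
$$\mathbb EX_{ij}=\int_0^1\mathbb E[g_i(F_q\cup j)-g_i(F_q\setminus j)]\,dq=\int_0^1\mathbb E[g_i(F_q)\xi_j(q)]\,\frac{dq}v.\tag{2}$$
*This remains true if any arrival times other than $t_j$ are held fixed, and all expectations, including the one defining $g_i$, are taken over the remaining times.*

*Proof.* Averaging $X_{ij}$ over the row times gives $g_i(Q_j\cup j)-g_i(Q_j)$. Conditioning on $t_j=q$ gives the first equality. For the second, condition on whether $t_j\le q$, which is independent of the other times. ∎

**Lemma A.2.** *The functions $\gamma_q$ and $\Phi$ are nondecreasing and concave, hence continuous on $(0,\infty)$. We have $\Phi(c)=1$ for $c\ge\ln2$. Also $\Phi(c)\le\pi\sqrt{c/2}$, and the ratio of the two sides tends to one as $c\to0$.*

*Proof.* Mutual information is convex in the channel, so $J_q$ is convex and $\gamma_q$ is concave. Monotonicity is clear. Since $J_q(1,0)=\eta(q)\le\ln2$, we have $\gamma_q(c)=1$ for $c\ge\ln2$.

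With $\mu=q\alpha+(1-q)\beta$, Pinsker's inequality gives
$$J_q(\alpha,\beta)\ge2q(\alpha-\mu)^2+2(1-q)(\beta-\mu)^2=2v(\alpha-\beta)^2.$$
Thus $\gamma_q(c)\le\sqrt{c/(2v)}$. For $\alpha=\frac12+(1-q)d$ and $\beta=\frac12-qd$, Taylor expansion gives $J_q=(2+o(1))vd^2$ as $d\to0$. Hence $\gamma_q(c)/\sqrt c\to(2v)^{-1/2}$. Integrate and use dominated convergence. ∎

*Proof of Proposition 3.2.* Fix $q$ and let $Y_j=\mathbf 1[j\in F_q]$. Draw $U\in N\cup\{*\}$ with $\Pr(U=i\mid F_q)=g_i(F_q)$ for $i\in N$. Put $N_j=\{i:\psi_{ij}>0\}$ and
$$\alpha_j=\Pr(U\in N_j\mid Y_j=1),\qquad\beta_j=\Pr(U\in N_j\mid Y_j=0).$$
By (1) and (2), $1+D(h)=\int_0^1\sum_j(\alpha_j-\beta_j)\,dq$. Data processing and the independence of the $Y_j$ give
$$\sum_jJ_q(\alpha_j,\beta_j)\le\sum_j I(U;Y_j)\le I(U;Y_1,\dots,Y_m)\le\ln(n+1).$$
By convexity, the average of the pairs $(\alpha_j,\beta_j)$ has $J_q\le\ln(n+1)/m$. Therefore $\sum_j(\alpha_j-\beta_j)\le m\gamma_q(\ln(n+1)/m)$. Integrate and apply Lemma A.2. ∎

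## B Proof of the Two-Sided Upper Bound

We enlarge the problem so that it is closed under revealing arrival times. An *instance* consists of:

- a normalized monotone utility on any finite sets of rows and columns;
- a set $A$ of *live* rows and a set $B$ of *live* columns, whose times are independent and uniform;
- fixed, distinct times in $(0,1)$ for all other rows and columns.

The *mass* of the instance is $\sum_{i\in A,j\in B}|\mathbb EX_{ij}|$. Let $K(a,b)$ be the supremum of the mass over instances with $|A|=a$ and $|B|=b$. Then $1+2D_{n,m}\le K(n,m)$, and $K(a,b)=0$ if $ab=0$.

Because utilities are monotone in both arguments, $K(a,b)=K(b,a)$. Also $K(a,b)\le2b$. Indeed, for fixed $j$, each $X_{ij}$ is a difference of two nonnegative row increments, and each of these sums over $i$ to at most one.

**Lemma B.1.** *Let $0<\tau\le\frac12$ and $L\ge1$. Let $Z(q)=\sum_jc_j\xi_j(q)$ be a sum over at most $b$ live columns, with fixed coefficients $|c_j|\le1$. Put $x=x(q)=\ln\frac q{1-q}$ and*
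$$T(q)=e^\tau\Big(\sqrt{2bv(L+|x|)}+L+|x|\Big).$$
*Then $\Pr(Z(q)>T(q)\text{ for some }q\in(0,1))\le4e^{-L}/\tau$.*

*Proof.* For $k\in\mathbb Z$, define $q_k$ by $x(q_k)=k\tau$, and let
$$\ell_k=L+\min\{|y|:(k-1)\tau\le y\le k\tau\},\qquad u_k=\sqrt{2b\,v(q_k)\ell_k}+\ell_k.$$
The variable $Z(q_k)$ is a sum of independent centered terms bounded by one, with variance at most $b\,v(q_k)$. Bernstein's moment generating function bound (Boucheron et al., 2013, Section 2.8) gives
$$\inf_{\lambda>0}e^{-\lambda u_k}\,\mathbb Ee^{\lambda Z(q_k)}\le e^{-\ell_k}.$$

Each process $\xi_j(q)/(1-q)=1-\mathbf 1[t_j>q]/(1-q)$ is a right-continuous martingale, so $Z(q)/(1-q)$ is one too. Apply Doob's maximal inequality to its exponentials. Except with probability $e^{-\ell_k}$,
$$Z(q)\le\frac{1-q}{1-q_k}\,u_k\quad\text{for all }q\le q_k.$$

For $q\in[q_{k-1},q_k]$ we have $\ell_k\le L+|x|$ and $\frac{1-q}{1-q_k}\le e^\tau$. Since $\sqrt v/(1-q)=e^{x/2}$, we also have $\frac{1-q}{1-q_k}\sqrt{v(q_k)}\le e^{\tau/2}\sqrt{v(q)}$. So the last display gives $Z\le T$ on this interval. Finally, $\sum_ke^{-\ell_k}=2e^{-L}/(1-e^{-\tau})\le4e^{-L}/\tau$. ∎

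The next lemma bounds the contribution of most rows and leaves a smaller instance.

**Lemma B.2.** *Let $0<\tau\le\frac12$ and $L\ge1$. For every instance with $|A|=a$ and $|B|=b$, there are random integers $0\le a'\le a$ and $0\le b'\le b$, with $\mathbb Ea'\le4ae^{-L}/\tau$, such that the mass is at most*
$$(1+C\tau)\,\pi\sqrt{2bL}+C\sqrt{b/\tau}+CL^{3/4}b^{1/4}+\frac1\tau\,\mathbb EK(a',b').$$

*Proof.* **Step 1: split the rows.** Choose signs $\epsilon_{ij}\in\{\pm1\}$ with $\epsilon_{ij}\mathbb EX_{ij}=|\mathbb EX_{ij}|$. Let $\theta_j$, $j\in B$, be independent Bernoulli($\tau$) variables, independent of all times, and let $B'=\{j:\theta_j=1\}$. The mass equals
$$\frac1\tau\,\mathbb E\sum_{i\in A}\sum_{j\in B'}\epsilon_{ij}X_{ij}.\tag{3}$$
Define
$$Z_i(q)=\sum_{j\in B\setminus B'}\epsilon_{ij}\xi_j(q),\qquad W_i(q)=\frac1\tau\sum_{j\in B'}\epsilon_{ij}\xi_j(q),$$
and let $A'$ be the set of $i\in A$ such that $Z_i(q)>T(q)$ for some $q$. Put $a'=|A'|$ and $b'=|B'|$. Lemma B.1, applied given $B'$, yields $\mathbb Ea'\le4ae^{-L}/\tau$.

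Let $\mathcal F$ be generated by $B'$ and the times of the columns in $B\setminus B'$. Given $\mathcal F$, the sets $A'$ and $B'$ are fixed, and the times of $A$ and $B'$ are still independent and uniform.

**Step 2: rows in $A'$.** Condition on $\mathcal F$, and then on the times of the rows in $A\setminus A'$. Almost surely, this gives an instance with live sets $A'$ and $B'$. So the rows in $A'$ contribute at most $\tau^{-1}\mathbb EK(a',b')$ to (3).

**Step 3: rows outside $A'$.** Apply (2) given $\mathcal F$ alone. The functions $g_i$ are those of the original instance, because $\mathcal F$ is independent of the row times. The remaining contribution to (3) is
$$\int_0^1\Gamma(q)\,\frac{dq}v,\qquad\Gamma(q)=\mathbb E\sum_{i\in A\setminus A'}g_i(F_q)W_i(q).$$
Since $g_i\ge0$ and $\sum_ig_i\le1$,
$$\mathbb E\sum_{i\in A}g_i(F_q)|W_i(q)|\le\frac1\tau\,\mathbb E\sum_{j\in B'}|\xi_j(q)|=2bv.$$
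This justifies the use of Fubini's theorem and shows that $\Gamma\le2bv$.

For a second bound, write
$$W_i=\frac{Z_i}{1-\tau}+R_i,\qquad R_i=\sum_{j\in B}\epsilon_{ij}\xi_j\,\frac{\theta_j-\tau}{\tau(1-\tau)}.$$
For $i\notin A'$ we have $Z_i\le T$. Hence
$$\Gamma\le\frac T{1-\tau}+\mathbb E\sum_{i\in A}g_i(F_q)|R_i|.$$
Now condition on the vector $t$ of all column times, so that $g_i(F_q)$ is fixed and the $\theta_j$ remain independent. For every $i$,
$$\mathbb E[|R_i|\mid t]\le\Big(\frac1{\tau(1-\tau)}\sum_{j\in B}\xi_j^2\Big)^{1/2}.$$
The right side does not depend on $i$, and its mean is at most $\sqrt{2bv/\tau}$. Thus $\Gamma\le T/(1-\tau)+\sqrt{2bv/\tau}$.

**Step 4: integrate.** Let $\rho=e^\tau/(1-\tau)\le1+C\tau$. Together, the two bounds on $\Gamma$ give
$$\Gamma\le\rho\sqrt{2bvL}+\rho\sqrt{2bv|x|}+\sqrt{2bv/\tau}+\min\{\rho(L+|x|),\,2bv\}.$$
Using $\min\{y,z\}\le y^{3/4}z^{1/4}$, the last term is at most $CL^{3/4}(1+|x|)^{3/4}(bv)^{1/4}$. Integrate against $dq/v$. The first term gives $\rho\pi\sqrt{2bL}$. The others give the stated error terms, because $|x|^{1/2}v^{-1/2}$ and $(1+|x|)^{3/4}v^{-3/4}$ are integrable on $(0,1)$. ∎

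The symmetry of $K$ now closes the recursion.

**Lemma B.3.** *For all $a$ and $b$, $K(a,b)\le C(ab)^{1/4}$.*

*Proof.* For an integer $R\ge1$, let $\kappa_R=\max_{1\le a,b\le R}K(a,b)/(ab)^{1/4}$, which is finite. By symmetry, the maximum is attained with $b\le a$. Apply Lemma B.2 with $\tau=\frac12$ and $L=8$. Jensen's inequality gives
$$K(a,b)\le C\sqrt b+2\kappa_R(8e^{-8}ab)^{1/4}\le\Big(C+\frac{\kappa_R}2\Big)(ab)^{1/4},$$
where we used $8e^{-8}<4^{-4}$. Hence $\kappa_R\le2C$ for every $R$. ∎

**Proposition B.4.** *For $m\le n$ and $L=\ln(en/m)$,*
$$1+2D_{n,m}\le\pi\sqrt{2mL}\,\Big(1+CL^{-1/5}+C(L/m)^{1/4}\Big).$$

*Proof.* Apply Lemma B.2 with $a=n$, $b=m$ and $\tau=\frac12L^{-1/5}$. Then $\mathbb Ea'\le4m/\tau$. By Lemma B.3 and Jensen's inequality,
$$\tau^{-1}\mathbb EK(a',b')\le C\tau^{-5/4}\sqrt m\le CL^{1/4}\sqrt m.$$
This term and $C\sqrt{m/\tau}$ are both at most $CL^{-1/5}\sqrt{mL}$. The remaining error term is $C\sqrt{mL}\,(L/m)^{1/4}$. ∎

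## C Proof of Theorem 3.3

We first turn a family of column sets into a utility, and then choose the family. For $B,F\subseteq M$, put
$$z_B(F)=|F\cap B|-\frac{|F||B|}m,\qquad w_B(F)=\frac{|F|+z_B(F)}m.$$
Then $z_{M\setminus B}=-z_B$, and $w_B$ is a probability measure on $M$ with positive weights $(1+\mathbf 1[j\in B]-|B|/m)/m$. Also,
$$z_B(F_q)=\sum_j\big(\mathbf 1[j\in B]-|B|/m\big)\,\xi_j(q).\tag{4}$$

**Lemma C.1.** *Let $\mathcal B$ be a family of $k\ge2$ subsets of $M$ that is closed under complements. Let $r\ge1$ be an integer with $kr\le n$. Then*
$$1+D_{n,m}\ge\int_0^1\Big(\mathbb E\max_{B\in\mathcal B}z_B(F_q)-Cm\sqrt{\frac{\ln k}r}\Big)_+\frac{dq}v.$$

*Proof.* Assign disjoint groups $A_B$ of $r$ rows to the sets $B\in\mathcal B$, and define
$$h(S,F)=\mathbf 1\Big[\frac{|S\cap A_B|}r+w_B(F)>1\text{ for some }B\in\mathcal B\Big].$$
This utility lies in $G$ and is normalized and monotone. Its row sums $\sum_j\psi_{ij}=g_i(M)$ are nonnegative. By (1), (2) and (4),
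$$1+D(h)\ge\sum_B\sum_{i\in A_B}\sum_j\Big(\mathbf 1[j\in B]-\frac{|B|}m\Big)\psi_{ij}=\int_0^1\mathbb EV(F_q)\,\frac{dq}v,\tag{5}$$
where $V(F)=\sum_Bz_B(F)\sum_{i\in A_B}g_i(F)$. It suffices to prove that, for every $F$,
$$V(F)\ge0\qquad\text{and}\qquad V(F)\ge\max_Bz_B(F)-Cm\sqrt{(\ln k)/r}.$$

Both claims are clear for $F=\emptyset$, so fix $F\ne\emptyset$. Let $a_B(p)$ be the fraction of the rows of $A_B$ that have arrived by time $p$. Let $p_B$ be the first time at which $a_B(p)+w_B(F)>1$. Almost surely, a unique set $B^*$ minimizes $p_B$. The row that changes the utility from zero to one belongs to $A_{B^*}$, so $V(F)=\mathbb Ez_{B^*}(F)$.

For the first claim, suppose that $z_B(F)\ge0$ and write $\bar B=M\setminus B$. Then $w_B(F)\ge w_{\bar B}(F)$. Exchange the arrival times of $A_B$ and $A_{\bar B}$. The new $p_B$ is at most the old $p_{\bar B}$, and the new $p_{\bar B}$ is at least the old $p_B$. This measure-preserving exchange therefore maps the event $\{B^*=\bar B\}$ into $\{B^*=B\}$. So every complementary pair contributes a nonnegative amount to $V(F)$.

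For the second claim, let $\Omega=\max_B\sup_p|a_B(p)-p|$. At time $p=p_{B^*}$, every $B\ne B^*$ satisfies
$$a_{B^*}(p)+w_{B^*}(F)>1\ge a_B(p)+w_B(F).$$
Hence $z_{B^*}(F)\ge\max_Bz_B(F)-2m\Omega$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\sup_p|a_B(p)-p|>y)\le2e^{-2ry^2}$. A union bound and integration give $\mathbb E\Omega\le C\sqrt{(\ln k)/r}$. ∎

**Lemma C.2.** *Let $m\to\infty$ and $\Lambda\to\infty$ with $\Lambda/m\to c\in[0,\infty)$. There are random families $\mathcal B$, independent of the times and closed under complements, such that eventually $2\le|\mathcal B|\le e^\Lambda/(2\Lambda)$, and for every fixed $q\in(0,1)$,*
$$\mathbb E\max_{B\in\mathcal B}z_B(F_q)\ge(1-o(1))\cdot\begin{cases}\sqrt{m\Lambda v/2},&c=0,\\ mv\,\gamma_q(c),&c>0.\end{cases}$$

*Proof.* Draw $\lfloor e^\Lambda/(4\Lambda)\rfloor=e^{(1-o(1))\Lambda}$ independent sets from a distribution specified below, which does not depend on $q$. Add their complements, so that the maximum is nonnegative.

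Fix $\varepsilon\in(0,1)$ and any sequence of sets $F$ with $|F|/m\to q$. We show that, for some $\delta>0$, a single draw makes $z_B(F)$ at least $1-\varepsilon$ times the claimed quantity with probability at least $e^{-(1-\delta)\Lambda}$, eventually. Some draw then succeeds with probability tending to one. Since $|F_q|/m\to q$ in probability, this proves the lemma.

*Case $c=0$.* Draw $B$ uniformly from all subsets of $M$. Then
$$z_B(F)=\frac12\sum_j\sigma_j\big(\mathbf 1[j\in F]-|F|/m\big)$$
with independent uniform signs $\sigma_j$. Put $Y=z_B(F)/\sqrt{m\Lambda}$. Since $\Lambda=o(m)$, expanding $\ln\cosh$ at zero gives
$$\Lambda^{-1}\ln\mathbb Ee^{\lambda\Lambda Y}\to\lambda^2v/8\quad\text{for every real }\lambda.$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this limit implies $\Pr(Y>y)\ge\exp(-(2y^2/v+o(1))\Lambda)$ for each $y>0$. Take $y=(1-\varepsilon)\sqrt{v/2}$.

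*Case $c>0$.* Draw a size uniformly from $\{0,\dots,m\}$, and then a uniform set of that size. By continuity of $\gamma_q$, there are $\alpha,\beta$ with $J_q(\alpha,\beta)<c$ and $\alpha-\beta>(1-\varepsilon)\gamma_q(c)$. Put $f=|F|$, $d_1=\lfloor\alpha f\rfloor$ and $d_2=\lfloor\beta(m-f)\rfloor$. By Stirling's formula, the event $|B\cap F|=d_1$, $|B\setminus F|=d_2$ has probability
$$\frac1{m+1}\binom f{d_1}\binom{m-f}{d_2}\Big/\binom m{d_1+d_2}=e^{-m(J_q(\alpha,\beta)+o(1))}.$$
On this event, $z_B(F)=mv(\alpha-\beta)+o(m)$. Since $J_q(\alpha,\beta)<c$, the probability is large enough. ∎

*Proof of Theorem 3.3(ii).* Put $\Lambda=\ln(n/m)$. By passing to subsequences, we may assume that $\Lambda/m\to c\in[0,\infty]$.

If $c=0$, the upper bound follows from Proposition B.4 and Lemma A.2. If $c>0$, then $\ln(n+1)/m\to c$ as well, and it follows from Proposition 3.2 and Lemma A.2.

For the lower bound, first let $c<\infty$. Take $\mathcal B$ from Lemma C.2 and $r=\lceil m\Lambda\rceil$. Eventually $|\mathcal B|r\le me^\Lambda=n$, and the term subtracted in Lemma C.1 is at most $C\sqrt m$. Averaging over $\mathcal B$ and using convexity of the positive part gives
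$$1+D_{n,m}\ge\int_0^1\Big(\mathbb E\max_{B\in\mathcal B}z_B(F_q)-C\sqrt m\Big)_+\frac{dq}v.$$
By Fatou's lemma and Lemma C.2, the right side is at least $(1-o(1))\pi\sqrt{m\Lambda/2}$ if $c=0$, and at least $(1-o(1))m\Phi(c)$ if $c>0$. Both quantities tend to infinity and are asymptotic to $m\Phi(\Lambda/m)$.

If $c=\infty$, use only $\lfloor me^m\rfloor$ rows. The case $c=1$ then gives $D_{n,m}\ge(1-o(1))m$, since $\Phi(1)=1$. ∎

*Proof of Theorem 3.3(i).* Proposition 3.2 gives $D_{n,m}\le m$. When $L=\ln(en/m)\le m$, Proposition B.4 gives $D_{n,m}\le C\sqrt{mL}$. This proves the upper bound.

By part (ii) and Lemma A.2, there are an integer $m_0\ge3$ and a constant $c_0>0$ such that
$$D_{n,m'}\ge c_0\min\{m',\sqrt{m'\ln(n/m')}\}\quad\text{whenever }m'\ge m_0\text{ and }n/m'\ge m_0.$$
If $m\ge m_0^2$, apply this with $m'=\lfloor m/m_0\rfloor$. We have $m'\ge m/(2m_0)$, $n/m'\ge en/m$ and $D_{n,m}\ge D_{n,m'}$, which gives the lower bound. If $2\le m<m_0^2$, it suffices that $D_{n,m}\ge D_{2,2}\ge\frac12$, by Section 4.1. ∎

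**Remark C.3.** If monotonicity is required only in $S$, one row per set is enough. Use Lemma C.2 with $\Lambda=\ln n$, discarding rows as above if $\Lambda/m\to\infty$. Let $i(F)$ be the row of a set maximizing $z_B(F)$, and put $h(S,F)=\mathbf 1[F\ne\emptyset,\ i(F)\in S]$. Then (5) holds with $V(F)=\max_Bz_B(F)$. Fatou's lemma shows that the first bound of Proposition 3.2 is asymptotically attained as $n,m\to\infty$.

## D Proof of Theorem 3.4

Section 4.1 gives a block-submodular utility with deficit $H_m-1$, so only the upper bound remains.

Let $R_{ij}=(P_i\cup i)\times(Q_j\cup j)$. The rectangles $(P_i\cup i)\times Q_j$ and $P_i\times(Q_j\cup j)$ have union $R_{ij}\setminus\{(i,j)\}$ and intersection $P_i\times Q_j$. Submodularity gives
$$X_{ij}\le Y_{ij}:=u(R_{ij})-u(R_{ij}\setminus\{(i,j)\}).$$
Since $Y_{ij}\ge0$, equation (1) gives $1+D(h)\le\mathbb E\sum_{i,j}Y_{ij}$.

Let $j_f$ be the $f$-th column to arrive. Condition on the row order and on the set $F$ of the first $f$ columns. Then $j_f$ is uniform on $F$. With $R=(P_i\cup i)\times F$, the conditional mean of $Y_{ij_f}$ is
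$$\frac1f\sum_{j\in F}\big[u(R)-u(R\setminus\{(i,j)\})\big]\le\frac1f\big[h(P_i\cup i,F)-h(P_i,F)\big].$$
To see the inequality, remove the blocks of row $i$ from $R$ one at a time. By submodularity, each removal loses at least as much as removing that block from $R$ alone.

Summing over $i$ gives at most $h(N,F)/f\le1/f$. Summing over $f$ gives $1+D(h)\le H_m$. ∎

## E Proof of Theorem 3.5

For a pair $\sigma=(\sigma_1,\sigma_2)$ of row and column permutations, let $(\sigma h)(S,F)=h(\sigma_1^{-1}S,\sigma_2^{-1}F)$. Average over a uniform $\sigma$ to define
$$\bar\varphi_{ij}(h)=\mathbb E_\sigma\,\varphi_{\sigma_1(i)\sigma_2(j)}(\sigma h).$$
The rule $\bar\varphi$ satisfies Axioms 1–3 and commutes with relabeling. The same is true of $\psi$.

We now use the basis argument of Shapley (1953), in the two-dimensional form of Liu et al. (2023). For nonempty $S_0\subseteq N$ and $F_0\subseteq M$, the utilities $\mathbf 1[S_0\subseteq S,\ F_0\subseteq F]$ form a basis of $G$. On such a utility, both rules vanish outside $S_0\times F_0$ by Axiom 3. They are constant on $S_0\times F_0$ because they commute with relabeling, and they sum to one by Axiom 2. Hence $\bar\varphi=\psi$ by linearity.

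Since $y\mapsto\max\{-y,0\}$ is convex,
$$D(h)\le\mathbb E_\sigma D_\varphi(\sigma h).$$
Therefore some $\sigma$ satisfies $D_\varphi(\sigma h)\ge D(h)$. ∎
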